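# Optimal Empirical Bounds for Causal Regression: Limits, Rates and the Price of Unknown Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Csillag, Struchiner and Goedert bound the complete loss of a causal regression model by its observed loss plus a penalty of order $\sqrt\Delta$, where $\Delta$ measures the distance from a randomized trial. Their computable version of this penalty does not vanish, even in a randomized trial. We determine how small a computable penalty can be when the confounders are observed and take $k$ values, without assuming positivity. Our upper and lower bounds match up to constant factors for every $k\ge2$, every sample size $n$ and every $\Delta$, and one procedure attains them without knowing $\Delta$. If treatment happens to be randomized, the optimal penalty is $O(n^{-1/2})$ exactly when $k=O(n^{2/3})$, and it vanishes exactly when $k=o(n^{3/2})$. We also show that first bounding $\Delta$ and then applying the $\chi^2$ change of measure is polynomially suboptimal, whatever weights and propensity model are used.

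## 1 Introduction

A model of a potential outcome $Y^1$ is trained on treated units and then applied to everyone. A generalization bound must therefore control the *complete loss* $\mathbb E[\ell(Y^1,h(X))]$, although losses are measured only when $T=1$. The gap depends on the treatment propensities, which are unknown in an observational study.

Csillag et al. (2024), henceforth CSG, bound this gap by $\lambda\Delta+\sigma^2/4\lambda$. Here $\Delta$ is the $\chi^2$ divergence of the observed distribution from the complete one, and $\sigma^2$ is the variance of the loss. The best $\lambda$ gives $\sigma\sqrt\Delta$. Since $\Delta$ is unknown, they replace it by an upper bound involving the Brier score of a propensity model. They point out that this replacement remains positive in a randomized trial, where $\Delta=0$.

How much of this slack is necessary? Can a bound computed from data match the oracle penalty $\sqrt\Delta$? Is bounding $\Delta$ the right first step?

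Under unrestricted hidden confounding, constant slack is unavoidable. We answer all three questions when the confounders are observed and discrete, with no structure imposed on the covariate distribution, the propensities or the outcomes.

**Theorem 1.1 (Informal).** *With $n$ samples and $k$ strata, let $\Delta_0=\sqrt{\min\{k,n\}}/n$. In the worst case over studies with divergence at most $\Delta$, the best valid empirical bound exceeds the complete loss by an amount of order*
$$\min\left\{1,\ \frac1{\sqrt n}+\Delta+\rho(\Delta)\right\},\qquad \rho(\Delta):=\sqrt{\frac kn\cdot\frac{\Delta+\Delta_0}{\log(e+\Delta/\Delta_0)}}.$$

**Theorem 1.2 (Informal).** *The best empirical upper bound on $\Delta$ itself has order $\min\{1,\Delta+\rho(\Delta)\}$. Inserting it into the change-of-measure inequality costs the square root of this quantity.*

The main contributions are:

- A lower bound for all valid empirical bounds, which holds even for one fixed model.
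- A matching bound that adapts to $\Delta$ and holds uniformly over model classes.
- The optimal empirical bound on $\Delta$, and a polynomial separation between bounding $\Delta$ first and bounding the loss directly.

**Related work.** Johansson et al. (2022) give generalization bounds based on integral probability metrics. The obstacles posed by hidden confounding and by unstructured covariates go back to Manski (1990) and Robins and Ritov (1997). Requiring validity on a large model and tightness on a submodel follows Low (1997). Ma et al. (2026) study such adaptation to unmeasured confounding.

The closest causal results assume strict positivity. Zeng et al. (2024) prove the lower bound $n^{-1/2}+k/(n\log n)$ for estimating a counterfactual mean when $k\lesssim n\log n$. Tan and Syrgkanis (2026) attain this rate by polynomial approximation. Zeng et al. also obtain faster rates under effect homogeneity, which we do not assume. These results do not track $\Delta$. Ours give the full dependence on $\Delta$, drop positivity, and can remain informative for $k\gg n\log n$.

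In distribution testing, $\rho(0)$ is the known separation rate for two-sample testing in squared Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). The case $\Delta=0$ of Theorem 1.2 is thus a causal form of their result. Daskalakis et al. also show that constant $\chi^2$ tolerance requires $\Omega(k/\log k)$ samples. Canonne et al. (2022) treat all tolerances in total variation up to a logarithm, and propose other distances as future work. To our knowledge, the rate for the loss and the sharp dependence on $\Delta$ in both theorems are new.

We borrow three tools: hiding light strata among heavy ones (Batu et al., 2000), the quadratic statistic of Chan et al. (2014), and polynomial approximation with moment matching (Jiao et al., 2015; Wu and Yang, 2019).

## 2 Optimal Bounds for Causal Regression

We observe $n$ i.i.d. records $(X_i,T_i,Y_i)$ with $Y=Y^T$. The loss takes values in $[0,1]$. Write $R(h)=\mathbb E[\ell(Y^1,h(X))]$ and $p_1=\mathbb P[T=1]$.

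First allow a hidden confounder $U$, and let $\pi=\mathbb P[T=1\mid X,U]$. For weights $w\ge0$ with $\mathbb E[w(X)\mid T=1]=1$, CSG use the quantities
$$\Delta_P(w)=\mathbb E\big[(w(X)\pi/p_1-1)^2\big],\qquad D(w)=\mathbb E\big[(w(X)T/p_1-1)^2\big].$$
Their Theorem 2.4 bounds $\Delta_P(w)$ by $2D(w)$ plus a Brier score term. An elementary identity shows how far this can be improved.

**Proposition 2.1.** *We have*
$$\Delta_P(w)=D(w)-p_1^{-2}\,\mathbb E[w(X)^2\pi(1-\pi)],\qquad D(w)\ge\frac{1-p_1}{p_1}.$$
*Every observed distribution is compatible with a hidden confounder for which $\Delta_P(w)=D(w)$.*

So the Brier term and the factor 2 can be deleted, but what remains never vanishes. Further progress needs an assumption.

Fix $p\in(0,1/2]$ and $\delta\in(0,1/4]$. For $k\ge2$, let $\mathcal P_k$ consist of all laws with
$$X\in\{1,\dots,k\},\qquad Y^1\perp\!\!\!\perp T\mid X,\qquad p_1\ge p.$$
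The propensity is now a function $\pi(X)$, and it may equal zero. Put $\Delta_P=\Delta_P(1)=\chi^2(P_{X\mid T=1}\Vert P_X)$.

**Definition 2.2 (Valid empirical bound).** A possibly randomized statistic $\widehat B(\cdot)$ is *valid* for a class $\mathcal H$ if, under every $P\in\mathcal P_k$, with probability at least $1-\delta$ we have $R(h)\le\widehat B(h)$ for all $h\in\mathcal H$.

With $\Delta_0$ and $\rho$ as in Theorem 1.1, set
$$\varepsilon^\star(\Delta)=\min\{1,\ n^{-1/2}+\Delta+\rho(\Delta)\}.$$
Below, $c>0$ and $n_0$ are absolute constants, and $C$ depends only on $p$ and $\delta$. All proofs are in Appendix A.

### 2.1 Outcome regression

**Theorem 2.3 (Lower bound on the slack).** *Consider binary outcomes, the 0-1 loss and the single model $h\equiv0$. For all $n\ge1$, $k\ge2$, $\Delta\in[0,1]$ and every valid $\widehat B$, some $P\in\mathcal P_k$ with $\Delta_P\le\Delta$ satisfies*
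$$\mathbb P\big[\widehat B(h)\ge R(h)+c\,\varepsilon^\star(\Delta)\big]\ge1/2.$$
*This holds even if $p_1=1/2$ is known. When $\Delta\le\rho(\Delta)$, it holds even if all propensities are also known to lie in $[1/4,3/4]$.*

The construction uses rare strata in which the propensity is correlated with the loss. A single record from such a stratum looks exactly like one from a randomized trial, so only repeated visits can expose it. Those repeats are hidden by chance fluctuations in larger randomized strata, and by imbalanced strata whose total mass fits within the budget $\Delta$.

For the upper bound we need a measure of complexity. We take $\mathcal H$ countable to avoid measurability issues.

**Assumption 2.4.** There is a known $d\ge1$ such that, for all finite lists of points $(x_i,y_i)$ and real numbers $w_i$, and independent random signs $\epsilon_i$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_iw_i\,\ell(y_i,h(x_i))\Big|\le\Big(d\sum_iw_i^2\Big)^{1/2}.$$

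A single model has $d=1$, which covers any model trained on separate data. A finite class has $d=2\log(2|\mathcal H|)$. A loss class of pseudo-dimension $d'\ge1$ has $d=O(d')$ by the entropy integral (van der Vaart and Wellner, 1996).

**Theorem 2.5 (Matching upper bound).** *Suppose Assumption 2.4 holds with $d\le\sqrt k$. There is a statistic $\widehat B$ such that, under every $P\in\mathcal P_k$, with probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$R(h)\le\widehat B(h)\le R(h)+C\Big(\sqrt{d/n}+\varepsilon^\star(\Delta_P)\Big).$$
*For $d>\sqrt k$, the same holds with the logarithm deleted from $\rho$.*

The bound is a reweighted empirical loss, with signed weights, plus a penalty. The weights give zero bias in every randomized trial. Elsewhere the bias is controlled by a smoothed version of $\Delta$ that has an unbiased estimator.

### 2.2 Empirical bounds on the divergence

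**Theorem 2.6 (Optimal bound on $\Delta$).** *Let $\min\{k,n\}\ge n_0$.*

*(a) There is a statistic $\widehat\Delta$ such that, under every $P\in\mathcal P_k$, with probability at least $1-\delta$,*
$$\Delta_P\le\widehat\Delta\le C\min\{1,\Delta_P+\rho(\Delta_P)\}.$$

*(b) Suppose a statistic satisfies $\widehat\Delta\ge\inf_w\Delta_P(w)$ with probability at least $3/4$ under every $P\in\mathcal P_k$. Then for each $\Delta\in[0,1]$, some $P\in\mathcal P_k$ with $\Delta_P\le\Delta$ satisfies*
$$\mathbb P\big[\widehat\Delta\ge c\min\{1,\Delta+\rho(\Delta)\}\big]\ge1/2.$$
*For $\Delta=0$, we can take $T$ and $Y^1$ to be fair coins, independent of each other and of $X$.*

In this last trial, the model $h\equiv0$ has $\sigma^2=1/4$, and every normalized reweighting gives expected observed loss $R(h)=1/2$. Replacing the divergence by $\widehat\Delta$ in CSG's Theorem 2.3 therefore leaves, with probability at least $1/2$, a slack of
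$$\lambda\widehat\Delta+\frac1{16\lambda}\ \ge\ \tfrac12\sqrt{\widehat\Delta}\ \gtrsim\ \min\{1,\sqrt{\rho(0)}\}.$$
No choice of weights, propensity model or $\lambda$ avoids this square root.

### 2.3 Causal meta-learners

For losses satisfying their Assumption 2.6 with constant $C_\psi$, CSG bound the treatment effect loss of a T- or S-learner by $C_\psi(R^1(h^1)+R^0(h^0))$. Here $R^a$ is the complete loss of arm $a$. Write $\Delta_P^a$ for the divergence of that arm.

**Corollary 2.7.** *Suppose both arms satisfy the hypotheses of Theorem 2.5, with $d\le\sqrt k$. With probability at least $1-2\delta$, for all $h^1,h^0$, the statistic $C_\psi(\widehat B^1(h^1)+\widehat B^0(h^0))$ bounds the treatment effect loss. It exceeds $C_\psi(R^1(h^1)+R^0(h^0))$ by at most*
$$CC_\psi\Big(\sqrt{d/n}+\varepsilon^\star(\Delta_P^1)+\varepsilon^\star(\Delta_P^0)\Big).$$
*Conversely, the lower bound of Theorem 2.3 applies to every valid bound on the absolute treatment effect loss.*

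### 2.4 Beyond ignorability

Suppose hidden confounding is present, but one is willing to assume
$$\mathbb E\big[(\pi(X,U)/\pi(X)-1)^2\,\mathbf 1\{\pi(X)>0\}\big]\le\Gamma.$$
Apply CSG's Lemma 2.2 in each stratum with $\pi(X)>0$, followed by Jensen's inequality. This shows that $R(h)$ is within $\sqrt\Gamma/2$ of the complete loss under an ignorable law with the same observed distribution. Hence $\widehat B+\sqrt\Gamma/2$ remains valid.

## 3 Examples and Applications

**A study that happens to be randomized.** Take $\Delta=0$ and one fixed model. If randomization were known, slack $n^{-1/2}$ would suffice for every $k$. When it is not known, the orders are as follows.

| Number of strata | Optimal slack | Best penalty from bounding $\Delta$ first |
|---|---|---|
| $k\le n^{2/3}$ | $n^{-1/2}$ | $k^{3/8}n^{-1/2}$ |
| $n^{2/3}\le k\le n$ | $k^{3/4}n^{-1}$ | $k^{3/8}n^{-1/2}$ |
| $n\le k\le n^{3/2}$ | $k^{1/2}n^{-3/4}$ | $k^{1/4}n^{-3/8}$ |
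| $k\ge n^{3/2}$ | $1$ | $1$ |

At $k=n$, CSG's empirical penalty has constant order. The best repair of their bound on $\Delta$ gives $n^{-1/8}$, while the optimum is $n^{-1/4}$. The number of samples needed for a small slack $\varepsilon$ has order
$$\varepsilon^{-2}+\min\{k^{3/4}\varepsilon^{-1},\ k^{2/3}\varepsilon^{-4/3}\}.$$

**Comparison with the oracle penalty.** Let $\Delta=n^{-b}$ for fixed $0<b<1/2$. Then
$$\varepsilon^\star(\Delta)\asymp\min\Big\{1,\ \Delta+\sqrt\Delta\cdot\sqrt{k/(n\log n)}\Big\}.$$
So a valid empirical bound can match the oracle order $\sqrt\Delta$ exactly when $k=O(n\log n)$. It can do strictly better when $k=o(n\log n)$.

## 4 Conclusion

For discrete observed confounders, we have determined how tight an empirical causal generalization bound can be, including the logarithmic factor. The divergence $\Delta$ governs the answer, but bounding it and then changing measure is suboptimal.

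The results require a known $k$ and a fixed lower bound on the treated fraction. The constants in our upper bound are large, and its logarithmic gain is proved only for $d\le\sqrt k$.

## A Theoretical Results

Write $\kappa=\sqrt{\min\{k,n\}}$ and $z=\Delta/\Delta_0=n\Delta/\kappa$. Then
$$n^2\rho(\Delta)^2=\frac{k\kappa(1+z)}{\log(e+z)}.\tag{1}$$

### A.1 Hidden confounding

*Proof of Proposition 2.1.* Given $(X,U)$, the variable $wT/p_1-1$ has mean $w\pi/p_1-1$ and variance $w^2\pi(1-\pi)/p_1^2$. This proves the identity. Next, $D(w)=\mathbb E[w^2\mid T=1]/p_1-1\ge1/p_1-1$. Finally, $U=T$ satisfies ignorability and gives $\pi\in\{0,1\}$. ∎

### A.2 Lower bounds

In this subsection $Y^0\equiv0$, the loss equals $Y^1\in\{0,1\}$, and implicit constants are absolute.

A record has one of three types: treated with $Y=1$, treated with $Y=0$, or untreated. In a stratum with propensity $\pi$ and mean loss $\mu$, the type has law
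$$v=(\pi\mu,\ \pi(1-\mu),\ 1-\pi).$$
A *neutral* stratum has $(\pi,\mu)=(\frac12,\frac12)$ and type law $\bar v=(\frac14,\frac14,\frac12)$. A *skewed* stratum draws $(\pi,\mu)$ from one of two laws:

- $\mathcal S_1$ gives $(\frac38,1)$ with probability $\frac23$, and $(\frac34,0)$ otherwise.
- $\mathcal S_2$ gives $(0,1)$ and $(1,\frac12)$ with equal probabilities.

Both satisfy $\mathbb Ev=\bar v$ and $\mathbb E\mu\ge\frac23$.

**Lemma A.1.** *Let $\min\{k,n\}\ge n_0$ and $0\le\Delta\le\min\{1,\rho(\Delta)\}$. Put $\gamma=c\min\{1,\rho(\Delta)\}$. For either skew law there are priors $\Pi_0,\Pi_1$ on $\{P\in\mathcal P_k:p_1=\frac12\}$ such that:*

1. *The two mixture laws of $n$ records are within total variation $0.1$.*
2. *With $\Pi_0$-probability at least $0.95$, we have $\Delta_P\le\Delta$ and $R\le\frac12+\gamma$. If $\Delta=0$, all strata are neutral under $\Pi_0$.*
3. *With $\Pi_1$-probability at least $0.95$, we have $R\ge\frac12+2\gamma$ and, for $\mathcal S_2$, also $\mathbb P[\pi(X)=0]\ge2\gamma$.*
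4. *For $\mathcal S_1$, all propensities lie in $[\frac14,\frac34]$.*

*Proof.* Fix a sufficiently small absolute constant $\eta>0$, and then a sufficiently large $n_0$.

*Step 1: parameters.* Put $L=\lceil\log_2(e+z)\rceil$ and $t=\eta n\min\{1,\rho\}/k$. Since $L\le3\log(e+z)$, we have
$$kt\le\eta n,\qquad kt^2\le3\eta^2\kappa(1+z)/L,\qquad tL\le6\eta.\tag{2}$$
The first bound is immediate, and the second follows from (1). For the third, if $z\ge1$, then $\Delta+\Delta_0\le2\Delta\le2\rho$, so the definition of $\rho$ gives $\rho\le2k/(n\log(e+z))$. If $z<1$, then $L=2$ and the second bound gives $t^2\le3\eta^2$.

*Step 2: moment matching.* Let $\alpha=1/(50L)$, so that $t<\alpha$. Take the $L+1$ Chebyshev extremal points of the interval $[\alpha,\alpha(1+L^2)]\subset[\alpha,L/25]$. Lagrange interpolation gives a signed measure $\omega$ on these points with $\int f\,d\omega=f(t)$ for every polynomial $f$ of degree at most $L$.

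The weights of $\omega$ alternate in sign, as do the values $\pm1$ of the rescaled Chebyshev polynomial at these points. Hence
$$\Vert\omega\Vert\le T_L(1+2/L^2)\le T_L(\cosh(2/L))=\cosh2<4.$$

If $z\ge1$, define $\tau(ds)=\delta_t(ds)-(t/s)^2\omega(ds)$. Its moments of orders $2,\dots,L+2$ vanish. If $z<1$, define $\tau=\delta_t$. In both cases the positive and negative parts of $\tau$ satisfy
$$\tau_+\ge\delta_t,\qquad\int s^j\,d|\tau|\le5t^j\quad(j=0,1,2),\qquad\int s\,d\tau_-\le200Lt^2.\tag{3}$$

*Step 3: the priors.* Independently for each $x<k$, choose a label and a size $\sigma_x$ as follows.

- With probability $q=\eta\kappa^2/k$, the stratum is a neutral *mask*, with $\sigma_x\sim\mathrm{Exp}(1)$.
- According to the subprobability measure $\tau_+/10$, it is a *plus* stratum of size $\sigma_x$.
- According to $\tau_-/10$, it is a *minus* stratum of size $\sigma_x$.
- With the remaining probability, it is neutral with $\sigma_x=0$.

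Under $\Pi_1$, plus strata are skewed and minus strata are neutral. Under $\Pi_0$ the roles are reversed.

Stratum $x$ receives probability $\sigma_x/2n$. The last stratum has size $\sigma_k=2n-\sum_{x<k}\sigma_x$, and its type law $v_k$ is defined by
$$\sigma_kv_k=\Lambda:=2n\bar v-\sum_{x<k}\sigma_xv_x.$$
This forces $p_1=\frac12$. By (2) and (3),
$$\mathbb E\sum_{x<k}\sigma_x\le2\eta n,\qquad\mathbb E\sum_{x<k}\sigma_x^2\le3\eta n.\tag{4}$$
So the event $\mathcal G=\{\sum_{x<k}\sigma_x\le n/10\}$ has probability at least $1-20\eta$. On $\mathcal G$, the vector $\Lambda$ is positive and $\pi_k\in[\frac14,\frac34]$. Off $\mathcal G$, replace $P$ by the law with one neutral stratum. This defines the priors and proves claim 4.

*Step 4: separation.* Let $G=\sum_{x<k}\sigma_x(v_x-\bar v)$, and let $M$ be the total size of the skewed strata. Then $\Vert G\Vert_1\le2M$. The summands of $G$ are independent and centered, so $\mathbb E\Vert G\Vert_1^2\lesssim kt^2$ by (3). On $\mathcal G$ we have $v_k=\bar v-G/\sigma_k$, which gives
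$$2n(R-\tfrac12)=\sum_{x<k}\sigma_x(\mu_x-\tfrac12)+O(\Vert G\Vert_1),\qquad\Delta_P\lesssim M/n.\tag{5}$$

Under $\Pi_0$, if $z<1$, then $M=0$ and all strata are neutral. If $z\ge1$, then (2) and (3) give
$$\mathbb EM\le20kLt^2\le120\min\{\eta kt,\ \eta^2n\Delta\}.$$
Markov's inequality and (5) now prove claim 2 for small $\eta$, with $\gamma=kt/(800n)$.

Under $\Pi_1$, the sum in (5) has mean at least $(k-1)t/60$ and variance at most $kt^2$. For $\mathcal S_2$, the same bounds hold for the total size of the strata with $\pi=0$. By Chebyshev's inequality, for large $k$, both this total size and the right side of the identity in (5) exceed $kt/200$ with probability at least $0.99$. Intersecting with $\mathcal G$ proves claim 3.

*Step 5: indistinguishability.* Consider a sample of $\mathrm{Poi}(2n)$ records. It contains at least $n$ records except with probability at most $2/n$. Given $P$, its counts by stratum and type are sufficient, and they are independent Poisson variables with means $\sigma_xv_x$.

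Compare this with an auxiliary experiment. There, the strata $x<k$ are sampled without the replacement off $\mathcal G$. The last stratum has independent Poisson counts with mean vector $\mathbb E\Lambda$, which is the same under both priors and has coordinates at least $n/4$. We use
$$\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|\le|a-b|/\sqrt b.$$
Together with (4), this shows that passing to the auxiliary experiment changes each mixture by $O(\sqrt\eta)$ in total variation.

Under $\Pi_i$, the count vectors of the strata $x<k$ are now i.i.d. with some law $F_i$. Fix a count vector $y$ with total $j$. A mask has total count $j$ with probability $2^{-j-1}$, and every coordinate of $\bar v$ is at least $\frac14$. Thus $F_0(y)\ge q\,8^{-j}/2$. Moreover,
$$F_1(y)-F_0(y)=\frac{f_j}{10}\Big(\mathbb E\,\mathrm{Mult}(y;j,v)-\mathrm{Mult}(y;j,\bar v)\Big),\qquad f_j=\int\frac{e^{-s}s^j}{j!}\,d\tau,$$
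where the expectation is over the skew law.

The bracket vanishes for $j\le1$ because $\mathbb Ev=\bar v$. For each $j$, its squares sum over $y$ to at most 2. Therefore
$$\chi^2(F_1\Vert F_0)\le\frac1q\Big(\sum_{j\ge2}3^j|f_j|\Big)^2.$$

If $z\ge1$, expand $e^{-s}$ and use the vanishing moments of $\tau$:
$$\sum_{j\ge2}3^j|f_j|\le\sum_{l>L+2}\frac{4^l}{l!}\Big|\int s^l\,d\tau\Big|\le80t^2\sum_{i>L}\frac{(4L/25)^i}{i!}\le80t^2\,2^{-L}.$$
The last step uses $i!\ge(i/e)^i$ and $4e/25<1/2$. If $z<1$, the sum is at most $9t^2$ and $L=2$, so the same bound holds.

Since $2^L\ge1+z$, (2) yields
$$k\,\chi^2(F_1\Vert F_0)\lesssim\frac{(kt^2)^2\,4^{-L}}{\eta\kappa^2}\lesssim\eta^3.$$
Apply $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality. The original mixtures are then within total variation $O(\sqrt\eta+1/n)\le0.1$, which is claim 1. ∎

*Proof of Theorem 2.3.* It suffices to obtain the largest of the three terms in $\varepsilon^\star$, up to a constant.

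*The term $n^{-1/2}$.* Use one stratum with $\pi=\frac12$, and let $\mu$ equal $\frac12$ or $\frac12+1/(10\sqrt n)$. By Pinsker's inequality, the two samples are within total variation $0.1$. Validity under the second law forces slack at least $1/(10\sqrt n)$ under the first, with probability at least $0.65$.

*The term $\Delta$.* Use a stratum of mass $\Delta/(1+\Delta)$ with $\pi=0$, and a second stratum with $\pi=(1+\Delta)/2$. Then $p_1=\frac12$ and $\Delta_P=\Delta$. The data have the same law whether the loss on the first stratum is 0 or 1. When it is 0, the slack is at least $\Delta/2$ with probability at least $3/4$.

*The term $\min\{1,\rho\}$.* If $\Delta>\rho$, the previous term dominates. If $\min\{k,n\}<n_0$, then $\min\{1,\rho\}\lesssim n^{-1/2}$.

Otherwise apply Lemma A.1 with $\mathcal S_1$. The event $\{\widehat B\ge\frac12+2\gamma\}$ has probability at least $0.7$ under the $\Pi_1$-mixture, and hence at least $0.6$ under the $\Pi_0$-mixture. So it has probability at least $\frac12$ under some $P$ satisfying claim 2. On this event the slack is at least $\gamma$.

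All these laws have $p_1=\frac12$. Only the second construction has propensities outside $[\frac14,\frac34]$, and it is not needed when $\Delta\le\rho$. ∎

*Proof of Theorem 2.6(b).* Every weight function satisfies $\Delta_P(w)\ge\mathbb P[\pi(X)=0]$. If $\Delta>\rho$, use the two-stratum law above. Otherwise use Lemma A.1 with $\mathcal S_2$, and apply the preceding argument to the event $\{\widehat\Delta\ge2\gamma\}$. For $\Delta=0$, all strata of the resulting law are neutral. ∎

### A.3 Upper bounds

Put $m=pn/8$. We first work with three independent samples, each of size $\mathrm{Poi}(m)$:

- Covariates from the population, with counts $N_x\sim\mathrm{Poi}(b_x)$, where $b_x=m\mathbb P[X=x]$.
- Covariates of treated units, with counts $S_x\sim\mathrm{Poi}(s_x)$, where $s_x=m\mathbb P[X=x\mid T=1]$.
- Treated records, with counts $J_x\sim\mathrm{Poi}(s_x)$ and average losses $\bar\ell_x(h)$. We set $\bar\ell_x(h)=0$ if $J_x=0$.

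Let $Z_x=N_x+S_x$, $u_x=b_x+s_x$ and $\mu_x(h)=\mathbb E[\ell(Y^1,h(x))\mid X=x]$. We ignore strata of probability zero and often omit the subscript $x$. Then
$$mR(h)=\sum_xb\mu(h),\qquad\sum_x\frac{(b-s)^2}{b}=m\Delta_P,\qquad\sum_x\min\{1,u\}\le\kappa^2.$$

**Lemma A.2 (A kernel).** *Let $A_0=9^8$. For each integer $L\ge1$ there is a finite sum $g_L(u)=\sum_ja_je^{-r_ju}$ with*
$$r_j\in[\tfrac12,1),\qquad\sum_ja_j=1,\qquad\sum_j|a_j|\le A_0^L,\qquad0\le g_L(u)\le\frac1{1+Lu}\quad(u\ge0).$$

*Proof.* Let $K=8L$ and $F(y)=U_{K-1}(\sqrt y)^2/K^2$, where $U_j$ is the Chebyshev polynomial of the second kind. Then $F$ is a polynomial of degree $K-1$ with $F(1)=1$. By the Chebyshev recurrence, its absolute coefficients sum to at most $9^K$.

For $y=\cos^2\theta$ with $0<\theta\le\pi/2$, we have $F(y)=\sin^2(K\theta)/(K\sin\theta)^2$. The inequalities $\csc^2x\ge x^{-2}+\frac13$ for $x>0$, and $\theta^{-2}\ge\csc^2\theta-1$, give
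$$1/F(y)\ge1+(K^2/3-1)(1-y)\ge1+K^2(1-y)/4.$$
Set $g_L(u)=y^KF(y)$ with $y=e^{-u/(2K)}$. Its exponents lie in $[\frac12,1)$. Since $y^{-K}\ge1/y$,
$$1/g_L(u)\ge1+\tfrac{K^2}4(1/y-1)\ge1+Lu.\qquad∎$$

Define the smoothed divergence
$$V_L=\sum_x(b-s)^2\,\frac{1-g_L(u)}{u}.$$
By Lemma A.2,
$$\sum_x\frac{L(b-s)^2}{1+Lu}\le V_L\le m\Delta_P.\tag{6}$$
Call a stratum *$L$-undersampled* if $b>2s+1/L$. In such a stratum $b-s\ge b/2$ and $u+1/L\le2b$. Hence (6) gives
$$\sum_{x\ L\text{-undersampled}}b_x\le8V_L.\tag{7}$$

Put $\hat g_L(i)=\sum_ja_j(1-r_j)^i$. Then $\hat g_L(0)=1$, $|\hat g_L(i)|\le A_0^L2^{-i}$ and $\mathbb E\hat g_L(J)=g_L(s)$. Our estimator of $mR(h)$ is
$$\hat\theta_L(h)=\sum_x(\xi_x+\zeta_{L,x})\,\bar\ell_x(h),$$
where
$$\xi=N\mathbf 1\{J\ge1\}+\mathbf 1\{J=1\},\qquad\zeta_L=-(N-S)\big(1-\tfrac1{2L}\big)^{Z-1}\hat g_L(J)\mathbf 1\{J\ge1\}.$$
The weights $\xi$ give a stratified estimator with a singleton correction in the manner of Good (1953). The weights $\zeta_L$ reduce its bias.

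**Lemma A.3 (Bias).** *For every $h$, we have $|\mathbb E\hat\theta_L(h)-mR(h)|\lesssim V_L+\sqrt{kV_L/L}$.*

*Proof.* Poisson generating functions give
$$\mathbb E\xi=b-(b-s)e^{-s},\qquad\mathbb E\zeta_L=(b-s)e^{-u/(2L)}\big(e^{-s}-g_L(s)\big).$$
By ignorability, $\bar\ell_x$ has conditional mean $\mu_x$ whenever $J_x\ge1$. The absolute bias is therefore at most $\sum_x|b-s|\beta$, where
$$\beta=(1-e^{-u/(2L)})e^{-s}+e^{-u/(2L)}g_L(s)\in[0,1].$$

The $L$-undersampled strata contribute at most $8V_L$ by (7). In the others $u\le3s+1/L$, so
$$(1+Lu)\beta\le\tfrac12u(1+u)e^{-s}+3\le\tfrac12(3s+1)(3s+2)e^{-s}+3\lesssim1.$$
These strata contribute at most a constant times $\sum_x|b-s|(1+Lu)^{-1/2}$. By Cauchy–Schwarz and (6), this sum is at most $\sqrt{kV_L/L}$. ∎

**Lemma A.4 (Uniform fluctuations).** *For weights $\phi_x$, write*
$$\Phi(\phi)=\sup_h\Big|\sum_x\big(\phi_x\bar\ell_x(h)-\mathbb E[\phi_x]\mu_x(h)\big)\Big|.$$
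*Then*
$$\mathbb E\Phi(\xi)\lesssim\sqrt{dm}+\inf_LV_L,\qquad\mathbb E\Phi(\zeta_L)\lesssim\sqrt d\,LA_0^L\kappa.$$

*Proof.* Suppose $\phi_x$ depends only on the counts in stratum $x$ and vanishes when $J_x=0$. With the convention $0/0=0$, we claim that
$$\mathbb E\Phi(\phi)\le2\Big(d\sum_x\mathbb E\frac{\phi_x^2}{J_x}\Big)^{1/2}+\Big(2d\sum_x\operatorname{Var}\phi_x\Big)^{1/2}.\tag{8}$$

Split the sum into $\sum_x\phi_x(\bar\ell_x-\mu_x)$ and $\sum_x(\phi_x-\mathbb E\phi_x)\mu_x$. Given the counts, the first is a sum of independent centered losses with weights $\phi_x/J_x$. Symmetrization and Assumption 2.4 give the first term of (8).

For the second sum, symmetrize using an independent copy $\phi'$. By Jensen's inequality, replace each $\mu_x(h)$ by the loss at a fresh outcome from stratum $x$. Assumption 2.4 with weights $\phi_x-\phi'_x$ then gives the second term of (8).

Apply (8) to $\xi$ on the strata with $b\le2s+1$. Since $\mathbb E[\mathbf 1\{J\ge1\}/J]\le\min\{1,2/s\}$, these strata satisfy
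$$\mathbb E[\xi^2/J]\le2(b+b^2)\min\{1,2/s\}+2s\lesssim u,$$
$$\operatorname{Var}\xi\le\mathbb E(\xi-b)^2\le3(b+b^2e^{-s}+s)\lesssim u.$$
As $\sum_xu=2m$, they contribute $O(\sqrt{dm})$.

The remaining strata are $L$-undersampled for every $L$. There $\xi\ge0$ and $\mathbb E\xi\le b$, so by (7) they contribute at most $16\inf_LV_L$.

Finally, $Zy^{Z-1}\le1/(1-y)$ for $0<y<1$. Thus $|\zeta_L|\le2LA_0^L\mathbf 1\{Z\ge1\}$ and $\sum_x\mathbb E\zeta_L^2\le4L^2A_0^{2L}\kappa^2$. Apply (8) once more. ∎

**Lemma A.5 (Estimating the smoothed divergence).** *The statistic*
$$\widehat V_L=\sum_{x:Z_x\ge2}W_x\big(1-\hat g_L(Z_x-1)\big),\qquad W=\frac{(N-S)^2-Z}{Z-1},$$
*has mean $V_L$ and variance $O(A_0^{2L}\kappa^2+V_L)$.*

*Proof.* Set $W=0$ when $Z\le1$. Since $(N-S)^2-Z=N(N-1)-2NS+S(S-1)$,
$$\mathbb E\big[((N-S)^2-Z)(1-r)^{Z-2}\big]=(b-s)^2e^{-ru}.$$
Integrate over $r\in[0,r_j]$, multiply by $a_j$, and sum over $j$ and $x$. This gives the mean.

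Since $|W|\le Z$, we have $|W\hat g_L(Z-1)|\le A_0^L\mathbf 1\{Z\ge2\}$. These terms have total variance at most $A_0^{2L}\kappa^2$.

It remains to bound $\operatorname{Var}W$. Given $Z\ge2$, the difference $N-S$ is a sum of $Z$ independent signs $\epsilon_i$ with mean $\nu=(b-s)/u$, and $W=\sum_{i\ne j}\epsilon_i\epsilon_j/(Z-1)$. Centering the signs gives
$$\mathbb E[W\mid Z]=Z\nu^2,\qquad\operatorname{Var}(W\mid Z)\le4+4Z\nu^2.$$
Also $\operatorname{Var}(Z\mathbf 1\{Z\ge2\})\le4u$. Hence
$$\operatorname{Var}W\le4\min\{1,u\}+8u\nu^2\lesssim\min\{1,u\}+\frac{(b-s)^2}{1+u}.$$
Sum over $x$ and use (6). ∎

*Proof of Theorem 2.5.* Constants may now depend on $p$ and $\delta$. Put $A=8A_0$, so that $L^3A_0^L\le A^L$.

*A common event.* Apply Markov's inequality to $\Phi(\xi)$ with failure probability $\delta/8$. For each $L\le n$, apply Markov's inequality to $\Phi(\zeta_L)$ and Chebyshev's inequality to $\widehat V_L$, each with failure probability $\delta/(16L^2)$. Combine these with Lemma A.3 and the arithmetic–geometric mean inequality. With probability at least $1-\delta/2$, for all $L\le n$,
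$$|\widehat V_L-V_L|\le\tfrac12V_L+C_1A^L\kappa,$$
$$\sup_h|\hat\theta_L(h)-mR(h)|\le C_2\Big(\sqrt{dm}+V_L+\sqrt{kV_L/L}+\sqrt d\,A^L\kappa\Big).$$

*The bound.* Define the statistics
$$\overline V_L=2\max\{\widehat V_L,0\}+2C_1A^L\kappa,\qquad E_L=\overline V_L+\sqrt{k\overline V_L/L}+\sqrt d\,A^L\kappa,$$
$$\widehat B(h)=\min\Big\{1,\ \min_{L\le n}\frac{\hat\theta_L(h)+C_2(\sqrt{dm}+E_L)}m\Big\}.$$
On the common event, $V_L\le\overline V_L\le3V_L+4C_1A^L\kappa$. Therefore, for all $h$,
$$R(h)\le\widehat B(h)\le R(h)+\frac{2C_2}{m}\Big(\sqrt{dm}+\min_{L\le n}E_L\Big).$$

*Its size.* The claim is trivial if $\Delta_P\ge1$. Otherwise put $z=n\Delta_P/\kappa\le n$. By (6),
$$E_L\lesssim n\Delta_P+\sqrt{k\kappa(z+A^L)/L}+\sqrt d\,A^L\kappa.$$
Since $\kappa\le\sqrt n$, taking $L=1$ proves the version without the logarithm.

If $d\le\sqrt k$, take $L=\lceil\log(e+z)/(4\log A)\rceil\le n$. Then $L\gtrsim\log(e+z)$, and
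$$\sqrt d\,\kappa\le\sqrt{k\kappa},\qquad A^L\le A(e+z)^{1/4}\lesssim\sqrt{\frac{1+z}{\log(e+z)}}.$$
By (1), it follows that
$$\min_{L\le n}E_L\lesssim n\big(\Delta_P+\rho(\Delta_P)\big).\tag{9}$$

*Removing the Poisson sampling.* Draw the three Poisson sample sizes. Take the first sample from the first $\lfloor n/2\rfloor$ records. Take the other two, disjointly, from the treated units among the remaining records. If there are too few records, output 1.

The number of available treated units is binomial with mean at least $4m$, and $m\le n/16$. By Chebyshev's inequality, a shortage has probability $O(1/m)$. This is at most $\delta/2$ once $m$ exceeds a constant depending on $\delta$. Outside the shortage event, the procedure can be coupled to agree with the Poisson procedure above. For smaller $m$, the output $\widehat B\equiv1$ satisfies the theorem. ∎

*Proof of Theorem 2.6(a).* Use the same construction with $d=1$. Since $s\le b/p$, we have $m\Delta_P\lesssim\sum_x(b-s)^2/u$.

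By (6), the strata with $u\ge1/L$ contribute at most $2V_L$ to this sum. The others contribute at most
$$\sum_{x:u_x<1/L}|b-s|\le\sqrt{2kV_L/L}.$$
Thus $m\Delta_P\le C_3E_L$ for all $L\le n$ on the common event. We also always have $\Delta_P\le1/p$.

Take $\widehat\Delta=\min\{1/p,\ C_3\min_{L\le n}E_L/m\}$ and apply (9). In a shortage, or for bounded $m$, output $1/p$. The latter case is covered because (1) gives $\rho\ge1/n$. ∎

### A.4 Meta-learners

*Proof of Corollary 2.7.* Apply Theorem 2.5 to both arms, take a union bound, and insert the results into CSG's decomposition.

For the converse, take $h^1=h^0\equiv0$. Every law in Section A.2 has $Y^0\equiv0$, so its absolute treatment effect loss is $\mathbb E[Y^1]=R$. It also has $p_1=\frac12$, so $\Delta_P^0=\Delta_P^1$. The proof of Theorem 2.3 applies unchanged. ∎
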